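# Sketching Similarity Join Sizes under Deletions: Nearly Tight Space and Error Exponents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The size of an equality self-join can be tracked under insertions and deletions by a sketch of logarithmic size. We study the same task for vector similarity joins. The estimate must lie between the number of pairs with cosine at least $\tau$ and $A$ times the number with cosine at least $\sigma<\tau$, counting self-pairs. The final database has at most $n$ tuples.

For fixed thresholds and polylogarithmic dimension, we show that the problem is governed by $\rho=\ln\tau/\ln\sigma$. The best factor $A$ attainable in $n^{o(1)}$ bits has an exponent between $\frac2\pi\arcsin\rho$ and $\rho$, and this exponent is asymptotic to $\rho$ as $\sigma\to0$. For nonnegative vectors and $\tau\ge1/2$, the factor $1+\epsilon$ takes $n^{\Theta(\rho)}$ bits. For Euclidean joins with distance gap $c$, it takes $n^{\Theta(1/c^2)}$ bits.

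The lower bounds are unconditional. They apply to every one-pass algorithm, already on binary vectors and on polynomial-length streams whose intermediate databases may exceed $n$ tuples.

## 1. INTRODUCTION

A query optimizer needs join sizes before it runs a join, and its statistics must survive updates. For equality self-joins, the tug-of-war sketch meets both needs with a few counters [3, 4]. For similarity joins, Lee, Ng and Shim [15] add bucket counts to a Locality Sensitive Hashing (LSH) table and sample pairs from it. Their table stores the whole database, and their guarantees assume that its buckets are rich enough in similar pairs. We ask how small a synopsis can be if it must work on every database.

A database $f$ gives each vector $u$ a multiplicity $f_u\ge0$. Let $|f|=\sum_uf_u$ and

$$J_\tau=\sum_{u,v:\ \cos(u,v)\ge\tau}f_uf_v .$$

As in [3, 20], pairs are ordered and self-pairs count, so $J_\tau\ge|f|$. Thus $J_\tau$ is $|f|$ plus twice the vector similarity join (VSJ) size of [15].

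DEFINITION 1 (THE DYNAMIC VSJ PROBLEM). *Fix $0<\sigma<\tau<1$ and $A\ge1$. The input is a stream of insertions and deletions. No multiplicity is ever negative, and the final database satisfies $|f|\le n$. After one pass, output with probability at least $2/3$ an $A$-estimate, that is, a number $\hat J$ with*

$$J_\tau\le\hat J\le A\cdot J_\sigma .$$

The stream is fixed in advance. Vectors have $d$ integer coordinates of $O(\log n)$ bits each. Space is the number of bits kept between updates. Throughout,

$$\rho=\frac{\ln(1/\tau)}{\ln(1/\sigma)}.$$

The gap between $\sigma$ and $\tau$ is the usual relaxation in similarity search. One might hope that a wide gap makes the problem as easy as the equality case, particularly since the answer is at least $|f|$ and no single pair matters. We show that no fixed gap does, and we determine the cost up to a constant factor in the exponent. Our contributions are as follows.

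- In Section 4, we give two linear sketches. The first has polylogarithmic size and returns an $O(n^\rho)$-estimate. The second returns a $(1+\epsilon)$-estimate in $n^{O(\rho)}$ bits, for nonnegative vectors and $\tau\ge1/2$. Both are built from standard tools.

- In Section 5, we prove the main result. For fixed thresholds, every algorithm with $s$ bits satisfies $A\,s^{1+\omega}\ge n^{\omega-o(1)}$. Here $\omega\ge\frac2\pi\arcsin\rho$ is an explicit harmonic measure. No linearity is assumed, and the hard vectors are sets.

- In Section 6, we combine the bounds. The error exponent of the first sketch is optimal within a factor $\pi/2$, and asymptotically optimal as $\sigma\to0$. The space exponent of the second is optimal within an absolute constant. We also treat Euclidean and Hamming distance.

We do not determine the exact exponents at general thresholds.

## 2. RELATED WORK

Lattice Counting [14] and the estimators $\hat J_U$ and LSH-S of [15] infer a join size from collision counts. Our sketches follow this idea. Rafiei and Deng [20] combine second-moment sketches of projections to count records that agree on many attributes. Their bounds involve binomial coefficients in the number of attributes. Das et al. [7] sketch spatial joins under updates in low dimension.

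Liu and Zhang prove streaming lower bounds for noisy frequency moments [17] and for statistics of arbitrary similarity graphs [18]. Zhang [23] gives algorithms for soft statistics that sum cosine similarities without a threshold. We know of no earlier lower bound for a thresholded geometric join with an arbitrarily wide constant gap.

O'Donnell, Wu and Zhou [19] show that the Euclidean LSH exponent $1/c^2$ is optimal, unless collision probabilities are tiny. Their bound concerns hash families and uses log-convexity of noise stability. Section 5.1 explains why that argument does not cover arbitrary sketches. The closest result for general algorithms is the $n^{\tilde\Omega(1/c^2)}$ lower bound of Padaki, Singal and Waingarten [24] for the Euclidean diameter in dynamic streams. A single point can change the diameter, whereas our hard instances must conceal a polynomially large cluster.

Lower bounds with deletions often reduce the algorithm to a linear sketch first [2, 11, 12, 16]. We use no such reduction, although masking the input with random updates and then passing to characters is in the spirit of [11]. We also borrow three other ideas: entropy increments of random walks [13], Hellinger distance as a Hilbert metric extracted from a protocol [5, 6], and complex-analytic extrapolation in a noise rate, as used in population recovery [8].

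## 3. BASELINE METHODS

### 3.1 Storing the Database

Number the possible vectors, and choose a prime larger than both their count and $n$. Keep the sums $\sum_uf_uu^i$ modulo this prime for $0\le i<2n$, where $u$ denotes the vector's number. A Vandermonde argument shows that these sums determine the final database. This gives the exact join size in $O(nd\log n)$ bits.

### 3.2 Bucket Counts

Suppose, as in Definition 3 of [15], that two vectors collide with probability equal to their similarity. For a table with $k$ concatenated hash functions, the expected sum of squared bucket counts is the *$k$-th similarity moment*

$$R_k=\sum_{u,v}f_uf_v\cos(u,v)^k .$$

We can work with $R_k$ whether or not such a hash family exists. After normalizing the vectors, $R_k=\|\sum_uf_uu^{\otimes k}\|^2$. In particular, $R_k\ge0$.

## 4. MOMENT SKETCHES FOR THE VSJ PROBLEM

### 4.1 Preliminary: Sketching a Moment

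The following lemma is a simple variant of the recursive tensor sketch of Ahle et al. [1]. See Appendix A.1 for a proof.

LEMMA 1. *Let $0<\eta,p<1$. Suppose that $k$ is even or that all cosines in the final database are nonnegative. A linear sketch of $\eta^{-2}\log(2/p)\cdot\mathrm{poly}(k,\log(nd/\eta))$ bits returns $\hat R_k\in(1\pm\eta)R_k$ with probability at least $1-p$.*

### 4.2 Estimation with One Moment

Choose $k$ so that all pairs below $\sigma$ together are worth about as much as the self-pairs. A pair above $\tau$ then keeps weight about $n^{-\rho}$. This is procedure *SingleMoment* in Algorithm 1. See Appendix A.2 for the analysis.

THEOREM 1. *For arbitrary real vectors, SingleMoment returns a $12\tau^{-3}n^\rho$-estimate with probability at least $0.9$. It uses $\mathrm{poly}(\log(nd),1/(1-\sigma))$ bits.*

### 4.3 Combining Moments

One moment weights a duplicate far more heavily than a pair at the threshold. To equalize the weights, we use the polynomial

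$$Q(z)=\sum_{i=j}^{3j}\binom{3j}{i}z^{hi}(1-z^h)^{3j-i}=\sum_{i=j}^{3j}\lambda_iz^{hi}. \tag{1}$$

For $z\in[0,1]$, it is the probability of at least $j$ successes in $3j$ trials with success probability $z^h$.

**Algorithm 1** Moment sketches

**Procedure SingleMoment**
1. Let $k$ be the least even integer greater than $\lceil\ln n/\ln(1/\sigma)\rceil$.
2. Maintain $\hat R_k$ with $\eta=1/2$.
3. Return $2\tau^{-k}\hat R_k$.

**Procedure CombineMoments**
1. If $\rho>1/12$, store the database as in Section 3.1 and return $J_\tau$.
2. Set $\epsilon'=\epsilon/12$, and let $h$ be the largest integer with $\tau^h\ge1/2$.
3. Set $j=\lceil\max\{4\rho\log_2(n/\epsilon'),\,6\ln(1/\epsilon')\}\rceil$.
4. Maintain $\hat R_{hi}$ for $j\le i\le3j$ with $\eta=\epsilon'27^{-j}$.
5. Return $\big(\sum_i\lambda_i\hat R_{hi}+2\epsilon'\hat R_{hj}\big)/(1-\epsilon')$.

THEOREM 2. *Let $\tau\ge1/2$ and $0<\epsilon<1$. Suppose that all cosines in the final database are nonnegative. CombineMoments returns a $(1+\epsilon)$-estimate with probability at least $0.9$. It uses $n^{39\rho}\cdot\mathrm{poly}(d,\log n,1/\epsilon,1/(1-\tau))$ bits.*

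See Appendix A.3 for a proof. The constant 39 is not optimized. The sign condition holds for sets, histograms and TF-IDF vectors.

## 5. A LOWER BOUND FOR EVERY ALGORITHM

### 5.1 Hiding a Cluster

We hide one tight cluster behind many loose ones.

EXAMPLE 1. *A loose cluster of $N$ points with pairwise cosine just below $\sigma$ has join size $N$. It contributes about $N+N^2\sigma^k$ to $R_k$. A tight cluster of $m=N^{(1+\rho)/2}$ points with pairwise cosine $\tau$ has join size $N^{1+\rho}$. Its pairs contribute about*

$$m^2\tau^k=N^{1-\rho}(N^2\sigma^k)^\rho\le\max\{N,N^2\sigma^k\}.$$

*So in every moment, the tight cluster is no more visible than the loose one.*

There are two obstacles to turning this into a proof. First, an algorithm can learn the center of a loose cluster and subtract the cluster's contribution. We therefore use more loose clusters than the algorithm has bits.

Second, Example 1 compares mean squares. A general counter only needs to be quiet for *most* centers, and its mean square may come from rare ones. We therefore vary the looseness of the clusters over an interval $[0,a]$. A counter's response is a polynomial in the looseness parameter. If it is small on $[0,a]$, then subharmonicity makes it small at the parameter $b>a$ of the tight cluster. The resulting exponent is

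$$\omega(a,b)=\frac{\int_b^1F(x)\,dx}{\int_a^1F(x)\,dx},\qquad F(x)=\frac1{\sqrt{x(x-a)(1-ax)}}. \tag{2}$$

LEMMA 2. *Let $0<a<b<1$, and let $\mu$ be harmonic measure, seen from $b$, of the unit disc slit along $[0,a]$. Then $\mu([0,a])=\omega(a,b)$. This quantity is continuous in $(a,b)$, and*

$$\omega(a,b)\ge\max\left\{\frac2\pi\arcsin\frac{\ln b}{\ln a},\ \frac{\ln(1/b)}{\ln(4/a)}\right\}.$$

See Appendix A.4 for a proof.

We now define the clusters. Let $U=[q]^D$. Encode a string by the set of its $D$ pairs (position, symbol). The cosine of two strings is then the fraction of positions at which they agree.

A *$w$-copy* of $z\in U$ keeps each symbol of $z$ independently with probability $w$, and otherwise draws it uniformly. Copies are drawn independently. We use two random databases.

- *Loose cluster $Y$.* With probability $1/2$, set $w=0$. Otherwise draw $w$ from $\mu$ conditioned on $[0,a]$. Choose $z\in U$ and $l\in\{0,\dots,N-1\}$ uniformly, and take $l$ $w$-copies of $z$.
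- *Tight cluster $P$.* Choose $z\in U$ uniformly, and take $m$ $b$-copies of $z$.

### 5.2 Analysis

THEOREM 3. *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, $0<a<b<1$ and $\gamma>0$, with*

$$a^2+\gamma\le\sigma<\tau\le b^2-\gamma.$$

*Put $\omega=\omega(a,b)$. Every one-pass algorithm that returns an $A$-estimate using $s\ge1$ bits satisfies*

$$A\,(s\ln n)^{1+\omega}\ge c_0\,n^\omega .$$

*This holds even if read-only randomness is free, the vectors are binary of dimension $O(\gamma^{-3}\log n)$, and the streams have length $n^{O(\gamma^{-2}\log(2/\gamma))}$.*

The proof has two steps. A *character* is a map $\chi(f)=\prod_{u\in U}g(u)^{f_u}$, where all $g(u)$ are complex numbers of modulus one. It represents a single counter kept modulo one.

The first step reduces an arbitrary algorithm to characters. If every character that barely notices $Y$ also barely notices $P$, then no small algorithm detects $P$ among many copies of $Y$ (Appendix A.5). The second step verifies this hypothesis for $m$ of order $N^{(1+\omega)/2}$ (Appendix A.6). Appendix A.7 combines the two.

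## 6. CONSEQUENCES

### 6.1 Cosine Similarity

Fix the thresholds and $\epsilon$, and take $d=\lceil\log^2n\rceil$. We define two exponents.

- The *error exponent* $\alpha$ is the infimum of those $x$ for which an $O(n^x)$-estimate can be kept in $n^{o(1)}$ bits.
- The *space exponent* $\beta$ is the infimum of those $x$ for which a $(1+\epsilon)$-estimate for nonnegative vectors can be kept in $O(n^x)$ bits.

COROLLARY 1. *With $\omega=\omega(\sqrt\sigma,\sqrt\tau)$,*

$$\max\left\{\frac2\pi\arcsin\rho,\ \frac{\ln(1/\tau)}{\ln(16/\sigma)}\right\}\le\omega\le\alpha\le\rho .$$

*Moreover $\beta\ge\omega/(1+\omega)\ge\rho/3$, and $\beta\le39\rho$ if $\tau\ge1/2$.*

To see this, let $a\uparrow\sqrt\sigma$ and $b\downarrow\sqrt\tau$ in Theorem 3, and apply Lemma 2 and Theorems 1 and 2. The lower bound on $\beta$ also holds with any constant factor in place of $1+\epsilon$.

| $\tau$ | $\sigma$ | $\alpha$ at least | $\alpha$ at most |
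|---|---|---|---|
| 0.9 | 0.5 | 0.097 | 0.153 |
| 0.8 | 0.5 | 0.208 | 0.322 |
| 0.9 | 0.8 | 0.313 | 0.473 |
| 0.7 | 0.5 | 0.344 | 0.515 |

**Table 1: Bounds on the error exponent**

The bounds on $\alpha$ meet in two limits.

- As $\sigma\to0$, we have $\alpha/\rho\to1$. Hence the exponent in Theorem 1 cannot be replaced by any smaller function of $\rho$.
- As $\sigma\to\tau$, we have $\alpha\to1$. Hence an $n^{o(1)}$-bit sketch for $J_\tau$ itself, with no gap, errs by a factor $n^{1-o(1)}$. The trivial estimate $|f|^2$ already achieves the factor $n$.

### 6.2 Other Measures and Non-self Joins

Let $J(r)$ count the pairs within Euclidean distance $r$. An $A$-estimate with gap $c>1$ satisfies $J(r)\le\hat J\le A\,J(cr)$. Define $\alpha$ and $\beta$ as before, now for arbitrary points. See Appendix A.8 for the proof of the following result.

COROLLARY 2. *For Euclidean distance with a fixed gap $c>1$,*

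$$\frac2\pi\arcsin\frac1{c^2}\le\alpha\le\frac1{c^2},\qquad\frac1{3c^2}\le\beta\le\frac{39}{c^2}.$$

*Suppose instead that $c$ may grow with $n$, that $d=\lceil\log^5n\rceil$, and that stream lengths are unrestricted. Then polylogarithmic space suffices for a $(1+\epsilon)$-estimate if and only if $c^2=\Omega(\log n/\log\log n)$. For Hamming distance, the same statements hold with $c$ in place of $c^2$.*

All lower bounds carry over to joins of two relations, since both relations can be fed the same stream.

## 7. CONCLUSION

Under deletions, no fixed similarity gap permits an accurate join size sketch of subpolynomial size. Among sketches of that size, a single similarity moment, the quantity behind LSH bucket counts, attains the best error exponent within a factor $\pi/2$.

The exact exponents at general thresholds remain open. The hard streams also pass through databases polynomially larger than $n$. This is immaterial for linear sketches with fixed-width counters, but our bounds do not cover general algorithms for insertion-only streams, or for streams whose database always stays small.

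# APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Let $\ell=\lceil160k/\eta^2\rceil$. Let $S_1,\dots,S_k$ be independent $\ell\times\ell d$ matrices, each with four-wise independent uniform entries $\pm\ell^{-1/2}$. For a unit vector $u$, define $\Pi_0(u)=e_1\in\mathbb R^\ell$ and

$$\Pi_i(u)=S_i(\Pi_{i-1}(u)\otimes u).$$

We maintain $\sum_uf_u\Pi_k(u)$ and output its squared norm.

For a fixed matrix $V$, the second-moment calculation of [4] gives

$$E\|S_iV\|_F^2=\|V\|_F^2,\qquad \mathrm{Var}\,\|S_iV\|_F^2\le(2/\ell)\|V\|_F^4 .$$

Apply this in turn to $V_{i-1}=\sum_uf_u\Pi_{i-1}(u)\otimes u^{\otimes(k-i+1)}$, viewed as a matrix with $\ell d$ rows. Since $\|V_0\|_F^2=R_k$, the output has mean $R_k$. Its variance is at most

$$\big((1+2/\ell)^k-1\big)R_k^2\le(4k/\ell)R_k^2.$$

By Chebyshev's inequality, the relative error is at most $\eta/2$ with probability at least $0.9$. Taking a median reduces the failure probability to $p$.

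To count bits, round each coordinate of $\Pi_k(u)$ to a multiple of $\eta/(10n\sqrt\ell)$. Use a rule that depends only on the tuple, so that deletions cancel exactly. The final sum moves by at most $\eta/10$ in norm. The hypothesis gives $R_k\ge1$ for a nonempty database, so the relative error stays below $\eta$.

Finally, $\|\Pi_k(u)\|\le(\ell d)^{k/2}$. Modular counters of $O(k\log(\ell d)+\log(n/\eta))$ bits therefore recover the final values. The seeds take $O(k\log(\ell d))$ bits. □

### A.2 Proof of Theorem 1

The integer $k-1$ is odd and $\sigma^{k-1}\le1/n$. The positive terms of $R_{k-1}$ sum to at most $J_\sigma+|f|^2/n\le2J_\sigma$. Since $R_{k-1}\ge0$, its negative terms sum to at most $2J_\sigma$ in absolute value. As $k$ is even,

$$\tau^kJ_\tau\le R_k\le\sum_{u,v}f_uf_v|\cos(u,v)|^{k-1}\le4J_\sigma .$$

By Lemma 1, the output lies between $J_\tau$ and $12\tau^{-k}J_\sigma$. Finally, $k\le\ln n/\ln(1/\sigma)+3$ gives $\tau^{-k}\le\tau^{-3}n^\rho$. □

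### A.3 Proof of Theorem 2

If $\rho>1/12$, then $n\le n^{12\rho}$ and Section 3.1 suffices. Assume $\rho\le1/12$.

By the choice of $h$, we have $\tau^{2h}\le\tau^{h+1}<1/2$. Hence $\sigma^h=\tau^{h/\rho}\le2^{-1/(2\rho)}$. The polynomial (1) has the following properties.

- On $[0,1]$, we have $0\le Q\le1$.
- On $[\tau,1]$, Hoeffding's inequality [10] gives $Q\ge1-e^{-j/6}\ge1-\epsilon'$.
- On $[0,\sigma]$, a union bound gives $Q\le8^j\sigma^{hj}\le2^{-j/(4\rho)}\le\epsilon'/n$.
- Its coefficients satisfy $\sum_i|\lambda_i|\le\sum_i\binom{3j}{i}2^{3j-i}\le27^j$.

The first three properties give

$$(1-\epsilon')J_\tau\le\sum_i\lambda_iR_{hi}\le(1+\epsilon')J_\sigma .$$

Also $R_{hi}\le R_{hj}\le2J_\sigma$ for $i\ge j$, because $\sigma^{hj}\le1/n$.

Use Lemma 1 with $p=1/(10(2j+1))$. With probability at least $0.9$, all moment estimates are accurate, and then

$$\Big|\sum_i\lambda_i(\hat R_{hi}-R_{hi})\Big|\le\epsilon'R_{hj},\qquad \tfrac12R_{hj}\le\hat R_{hj}\le\tfrac32R_{hj}.$$

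The output is thus at least $J_\tau$ and at most $\frac{1+9\epsilon'}{1-\epsilon'}J_\sigma\le(1+\epsilon)J_\sigma$.

Since $4\log_2729<39$, we have $\eta^{-2}=729^j/\epsilon'^2\le n^{39\rho}\,\mathrm{poly}(1/\epsilon)$. Together with $h\le1/(1-\tau)$, this gives the space bound. □

### A.4 Proof of Lemma 2

The function $F$ in (2) has a holomorphic branch on the slit disc that is positive on $(a,1)$. On the unit circle,

$$x(x-a)(1-ax)=x^2|1-ax|^2,$$

so $F(x)\,dx$ is purely imaginary along the circle. It is also purely imaginary along both sides of the slit, and its endpoint singularities are integrable.

Hence $\mathrm{Re}\int_w^1F$ is a single-valued harmonic function of $w$, continuous up to the boundary. It equals $0$ on the circle and $\int_a^1F$ on the slit. This proves $\mu([0,a])=\omega(a,b)$.

Put $L=\ln(1/a)$ and $\theta=\ln b/\ln a$. The substitution $x=e^{-t}$ gives $\omega=\int_0^{\theta L}G\big/\int_0^LG$, where

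$$G(t)^{-2}=(1-e^{t-L})(1-e^{-t-L})=2e^{-L}(\cosh L-\cosh t).$$

Continuity follows by dominated convergence after rescaling $t$ by $L$.

The power series of $\cosh$ shows that $(\cosh L-\cosh t)/(L^2-t^2)$ increases in $t$. So $G(t)$ is $(L^2-t^2)^{-1/2}$ times a decreasing function. Its normalized integral over an initial segment is therefore at least that of $(L^2-t^2)^{-1/2}$. This gives $\omega\ge\frac2\pi\arcsin\theta$.

For the other bound, let $\kappa=(1-e^{-L})^{-1/2}$. Then $\kappa\le G(t)\le\kappa(1-e^{t-L})^{-1/2}$, and

$$\int_0^L(1-e^{t-L})^{-1/2}dt=L+2\ln\big(1+\sqrt{1-e^{-L}}\big)\le L+\ln4 .$$

Thus $\omega\ge\theta L/(L+\ln4)$. □

### A.5 From Algorithms to Characters

Fix integers $K,N\ge1$, and let $M=KN|U|$. Let $X$ be uniform in $\{0,\dots,M-1\}^U$.

The *masked stream* for a database $f$ first inserts $X$. It then applies the net update $f-X$, one vector at a time in a fixed order. Each multiplicity moves monotonically from $X_u$ to $f_u$, so none becomes negative.

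LEMMA 3. *Let $Y$ and $P$ be random databases on $U$ with finitely many possible values, and with $|Y|\le N$. Let $\delta>0$. Suppose that every character satisfies*

$$|E\chi(Y)|\ge1-\delta\quad\Longrightarrow\quad|1-E\chi(P)|\le1/40 . \tag{3}$$

*Let $K\ge320(s+1)/\delta$. Choose $i$ uniformly from $\{0,\dots,K-1\}$, and let $B_i$ be a sum of $i$ copies of $Y$. Take $i$, the copies, $P$ and $X$ to be independent.*

*Then the outputs of any $s$-bit algorithm on the masked streams for $B_i$ and for $B_i+P$ have total variation distance at most $1/4$.*

PROOF. By convexity, we may fix the algorithm's random choices in both phases. Let $Z$ be its state after inserting $X$. The output is a function of $Z$ and the net update $f-X$. Entropies below are in nats.

*Step 1: one more cluster reveals little.* Put $W_i=B_i-X$. Since $Z$ has at most $2^s$ values,

$$H(W_0\mid Z)\ge H(X)-s.$$

Each coordinate of $W_K$ takes at most $M+KN$ values, so

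$$H(W_K\mid Z)\le|U|\ln(M+KN)\le H(X)+1.$$

For fixed $i$ and a fresh copy $Y$,

$$H(W_{i+1}\mid Z)-H(W_i\mid Z)=I(Y;W_i+Y\mid Z).$$

Sum over $0\le i<K$. With $i$ now random, $W=W_i$ and $V=(i,Z)$, we obtain

$$I(Y;W+Y\mid V)\le(s+1)/K\le\delta/320 . \tag{4}$$

*Step 2: passing to characters.* Let $p_v$ be the distribution of $W$ given $V=v$. For $y\in\mathbb Z^U$, define the unit vector

$$\psi_{v,y}=\sqrt{p_v(\cdot-y)}\in\ell_2(\mathbb Z^U).$$

Let $\Omega_v$ be the measure on characters whose density, with respect to normalized Haar measure, is the squared modulus of the Fourier transform of $\psi_{v,0}$. By Parseval's identity, $\Omega_v$ is a probability measure and

$$\|\psi_{v,y}-\psi_{v,y'}\|^2=\int|\chi(y)-\chi(y')|^2\,d\Omega_v(\chi). \tag{5}$$

Let $\bar p_v=E_Y\,p_v(\cdot-Y)$, and let $Y'$ be an independent copy of $Y$. Relative entropy satisfies $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$. Also, mean squared distance to a point is minimized at the mean. Therefore

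$$
\begin{aligned}
I(Y;W+Y\mid V=v)&\ge E\|\psi_{v,Y}-\sqrt{\bar p_v}\|^2\\
&\ge\tfrac12E\|\psi_{v,Y}-\psi_{v,Y'}\|^2\\
&=\int\big(1-|E\chi(Y)|^2\big)\,d\Omega_v .
\end{aligned}
$$

Put $\Omega=E\,\Omega_V$. By (4) and Markov's inequality, the characters with $|E\chi(Y)|<1-\delta$ have $\Omega$-measure at most $1/320$.

*Step 3: the tight cluster is hidden.* By (3) and (5),

$$E\|\psi_{V,P}-\psi_{V,0}\|^2=2\int\big(1-\mathrm{Re}\,E\chi(P)\big)\,d\Omega\le2\Big(\frac1{40}+\frac2{320}\Big)=\frac1{16}.$$

Total variation distance is at most $\|\sqrt p-\sqrt{p'}\|$. By convexity and Cauchy–Schwarz, $(V,W)$ and $(V,W+P)$ are within distance $1/4$. The two outputs are the same function of these two pairs. □

### A.6 Characters of the Two Clusters

LEMMA 4. *Let $Y$ and $P$ be the clusters of Section 5.1, with $2\le N\le n$ and $m\le10^{-4}N^{(1+\omega)/2}$. Then (3) holds with $\delta=1/(1600\ln n)$.*

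PROOF. Let $\chi$ be given by $g$, and put $\phi=1-g$. Write $T_w\phi(z)$ for the mean of $\phi$ on a $w$-copy of $z$.

The orthogonal decomposition of functions on a product space [9] gives $\phi=\sum_{k=0}^D\phi_k$ with

$$T_w\phi(z)=\sum_kw^k\phi_k(z).$$

This polynomial defines $T_w\phi$ for complex $w$. By orthogonality,

$$E_z|T_w\phi(z)|^2\le E|\phi|^2\qquad(|w|\le1). \tag{6}$$

*Step 1: smallness on the slit.* Call $(w,z)$ *bad* if $|T_w\phi(z)|>4/N$. Put $\zeta=1-T_w\phi(z)$, so that $|\zeta|\le1$ for $w\in[0,1]$. Then

$$E[\chi(Y)\mid w,z]=\frac1N\sum_{l<N}\zeta^l.$$

For a bad pair, this has modulus at most $2/(N|1-\zeta|)\le1/2$. So the hypothesis $|E\chi(Y)|\ge1-\delta$ implies that $(w,z)$ is bad with probability at most $2\delta<1/2$.

The value $w=0$ has probability at least $1/2$, and $T_0\phi=E\phi$ is constant. Hence $|E\phi|\le4/N$. Because $|g|=1$,

$$E|\phi|^2=2\,\mathrm{Re}\,E\phi\le8/N. \tag{7}$$

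Let $\pi_z$ be the probability that $(w,z)$ is bad when $w$ is drawn from $\mu$ conditioned on $[0,a]$. The same bound on bad pairs gives $E\pi_z\le4\delta$.

*Step 2: extrapolation.* Put $p_z(w)=\sqrt{N/8}\,T_w\phi(z)$. By (6) and (7), $E_z\int|p_z|^2d\mu\le1$. By Markov's inequality, all but a $1/200$ fraction of the centers $z$ satisfy both

$$\int|p_z|^2d\mu\le400\qquad\text{and}\qquad\pi_z\le1/\ln n .$$

Fix such a center. On a part of the slit of $\mu$-measure $\omega(1-\pi_z)$, we have $|p_z|\le\sqrt{2/N}\le1$. Everywhere, $\ln|p_z|\le\frac12\ln(1+|p_z|^2)$.

The function $\ln|p_z|$ is subharmonic, so its value at $b$ is at most its integral against harmonic measure [22, Chapter 4]. With Jensen's inequality, this gives

$$\ln|p_z(b)|\le\tfrac12\ln401-\tfrac12\,\omega(1-\pi_z)\ln(N/2).$$

Since $\omega\pi_z\ln(N/2)\le1$, we conclude that

$$|T_b\phi(z)|\le\sqrt{8\cdot802e}\;N^{-(1+\omega)/2}\le133\,N^{-(1+\omega)/2}.$$

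*Step 3: the tight cluster.* We have $E[\chi(P)\mid z]=(1-T_b\phi(z))^m$, and $|1-\zeta^m|\le m|1-\zeta|$ for $|\zeta|\le1$. Each exceptional center contributes at most 2. Hence

$$|1-E\chi(P)|\le0.0133+2/200<1/40.\qquad\square$$

### A.7 Proof of Theorem 3

Take $\delta$ as in Lemma 4, and set

$$K=\lceil320(s+1)/\delta\rceil=O(s\ln n),\qquad N=\lfloor n/K\rfloor,\qquad m=\lfloor10^{-4}N^{(1+\omega)/2}\rfloor .$$

If $m=0$, then $N<10^8$. In that case $s\ln n=\Omega(n)$, and the theorem holds because $A\ge1$.

Otherwise let $q=\lceil2/\gamma\rceil$ and $D=\lceil(4\ln n+10)/\gamma^2\rceil$. Both $B_i$ and $B_i+P$ have at most $KN\le n$ tuples. Their dimension is $qD$, and their masked streams have length at most $2n|U|^2+n$. These are within the stated bounds.

Condition on the parameters $w$ and the sizes of the loose clusters. Two distinct tuples of $B_i$ then agree at each position independently. The probability of agreement is $w^2+(1-w^2)/q$ within a cluster and $1/q$ across clusters. Both are at most $a^2+\gamma/2$.

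By Hoeffding's inequality and a union bound, some pair reaches cosine $\sigma$ with probability at most $n^2e^{-D\gamma^2/2}<0.01$. Outside this event, $J_\sigma(B_i)\le n$.

Two tuples of $P$ agree at each position independently with probability at least $b^2$. The same argument gives $J_\tau(B_i+P)\ge m^2$, except with probability less than $0.01$.

Suppose $m^2>An$. The algorithm's output is then at least $m^2$ with probability at least $2/3-0.01$ on $B_i+P$, and with probability at most $1/3+0.01$ on $B_i$. The difference exceeds $1/4$, contradicting Lemmas 3 and 4. Therefore

$$An\ge m^2=\Omega\big((n/K)^{1+\omega}\big),$$

which is the claimed inequality. □

### A.8 Proof of Corollary 2

*Lower bounds.* The vectors of Section 5.1 satisfy $\|u-v\|^2=2D(1-\cos(u,v))$. Take

$$\tau=1-t,\qquad\sigma=1-c^2t,\qquad r^2=2Dt.$$

Then $J(r)=J_\tau$ and $J(cr)=J_\sigma$. As $t\to0$, we have $\rho\to1/c^2$. Theorem 3 and Lemma 2 give both lower bounds for fixed $c$.

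For $1<c\le\sqrt{\log n}$, take $t=1/(2c^2)$, $a=1/2$, $\gamma=1/(4c^2)$ and $b^2=1-\gamma$. Lemma 2 gives

$$\omega\ge\frac{2\gamma}{\pi\ln4}\ge\frac1{9c^2}.$$

The dimension is $O(c^6\log n)=O(\log^4n)$. Theorem 3 yields $A(s\ln n)^2\ge c_0n^{1/(9c^2)}$. So polylogarithmic space requires $c^2=\Omega(\log n/\log\log n)$.

*Upper bounds.* We use random Fourier features [21]. For a small $\eta>0$, draw $\ell=O(\eta^{-2}\log n)$ independent Gaussian vectors $\xi_i$ with covariance $2I/(cr)^2$. Map a point $x$ to the unit vector

$$\Phi(x)=\ell^{-1/2}\big(\cos\langle\xi_i,x\rangle,\ \sin\langle\xi_i,x\rangle\big)_{i\le\ell}.$$

By Hoeffding's inequality, with probability $1-o(1)$ all pairs in the final database satisfy

$$\big|\langle\Phi(x),\Phi(y)\rangle-e^{-\|x-y\|^2/(cr)^2}\big|<\eta .$$

It suffices to store the coordinates of $\xi_i$ modulo $2\pi$, to inverse polynomial precision.

The vectors $\Phi(x)\otimes\Phi(x)$ have nonnegative cosines. For them, set

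$$\tau=(e^{-1/c^2}-\eta)^2,\qquad\sigma=(e^{-1}+\eta)^2.$$

Then $J(r)\le J_\tau$ and $J_\sigma\le J(cr)$. As $\eta\to0$, we have $\rho\to1/c^2$. If $\rho\le1/12$, then $\tau=\sigma^\rho\ge1/2$. If $\rho>1/12$, CombineMoments stores the original points instead. Theorems 1 and 2 give the upper bounds for fixed $c$.

For growing $c$, take $\eta=1/(10c^2)$. Then $\rho=O(1/c^2)$, and the space is $n^{O(1/c^2)}\,\mathrm{poly}(c,d,\log n)$. This is polylogarithmic when $c^2=\Theta(\log n/\log\log n)$. The same sketch serves every larger gap.

On binary vectors, Hamming distance equals squared Euclidean distance. The hard instances are binary, so the Hamming statements follow. □
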